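# Sharp Error Bounds for Sparse Kernel Regression with Fixed Inducing Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method and sparse variational Gaussian processes summarize a dataset through $m$ inducing points. Near-optimal uniform error and regret bounds are known when these points are re-selected to fit the data. We study the opposite situation, in which the inducing points are arbitrary and fixed and only the data may be chosen. Let $\epsilon$ be the worst-case error of interpolation at the inducing points, and let $\tau^2$ be the noise variance. We prove that there is always a design of $n>m$ points on which the unmodified sparse regressor has worst-case mean squared error at most

$$\Big(\frac{n+1}{n+1-m}\Big)^2\epsilon^2+\frac{m}{n+1-m}\,\tau^2$$

at every point of the domain. The first constant is optimal for all $n>m$, and no spectral condition is needed. The same bound holds for ordinary least squares with arbitrary features, where existing general bounds multiply $\epsilon$ by $\sqrt m$. We also show that sampling by approximate posterior variance cannot give such a guarantee, even for the exponential kernel on an interval. Finally, we obtain near-optimal regret for kernel-based bandits with one set of inducing points, chosen before the first observation.

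## 1 Introduction

Sparse approximations reduce the cost of kernel regression on $n$ samples to $O(nm^2)$ by restricting the regressor to the span of the kernel at $m$ inducing points (Williams and Seeger, 2001; Titsias, 2009). Vakili et al. (2022) derived confidence intervals for this regressor. Their width depends on $\lambda_{\max}$, the spectral norm of the error in the Nyström approximation of the kernel matrix. To keep $\lambda_{\max}$ bounded, their algorithms draw new inducing points after every observation. They then sample where the approximate posterior variance is largest.

Those algorithms control both the inducing points and the observation points, and they adapt the former to the latter. We ask whether the adaptation can go in the other direction. *If the inducing points are given and cannot be changed, can the observation points always be chosen so that the sparse regressor is uniformly accurate?* The question arises whenever a feature map is precomputed or shared. It is particularly demanding in optimization, where one basis must serve every set of candidate maximizers that the algorithm may encounter.

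The natural target is $\epsilon+\tau\sqrt{m/n}$, the interpolation error plus the cost of estimating $m$ parameters. Existing bounds do not reach it. For fixed inducing points, $\lambda_{\max}$ can be as large as $n\epsilon^2$, which puts a term $\sqrt m\,\epsilon$ into the error bound. Treating the model as a misspecified linear model gives the same term. We show that a suitable design removes it.

**Contributions and paper structure.** Section 2 sets up the notation. In Section 3, we express the worst-case error of the sparse regressor exactly and show that it obeys a potential inequality in which $\lambda_{\max}$ plays no role (Theorem 3.4).

In Section 4, we prove the bound displayed in the abstract (Theorem 4.1) and the optimality of its first constant (Proposition 4.2). We extend it to least squares with arbitrary features (Theorem 4.3). We then determine the best accuracy attainable with $m$ inducing points and $n$ samples, up to absolute constants and a factor of two in $m$ (Corollary 4.4). We also give a fast sequential design (Theorem 4.5).

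Theorem 4.6 shows that a new sampling rule is necessary. For the exponential kernel with $\sqrt n$ equispaced inducing points, our design has error $O(n^{-1/4})$ on every compact subset of the interval. Uncertainty reduction has error $\Omega(1/\sqrt{\log n})$ on some subset. However the inducing points are placed, it needs $\Omega(n^{2/3})$ of them to match our rate on all subsets.

In Section 5, we prove a regret bound of $\tilde O(\sqrt{Nm}+N\epsilon)$ over $N$ rounds for fixed inducing points (Theorem 5.1). Here $\tilde O$ hides logarithmic factors. This gives the near-optimal rate $\tilde O(\sqrt{N\gamma_k(N)})$ with $O(\gamma_k(N))$ inducing points that are never updated, where $\gamma_k$ is the maximal information gain.

### 1.1 Related Work

The closest work is Vakili et al. (2022). Like Calandriello et al. (2019), it relies on leverage score sampling (Musco and Musco, 2017) to fit the inducing points to the data. Our lower bounds concern its sampling rule with the re-selection step removed, so they do not contradict its results.

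**Least squares in the uniform norm.** The design of Kiefer and Wolfowitz (1960) gives error $O(\sqrt m\,\epsilon+\tau\sqrt{m/n})$ in a misspecified linear model. For arbitrary bounded misspecification, the amplification is essentially unavoidable with polynomially many samples (Du et al., 2020; Lattimore et al., 2020). Krieg et al. (2024) attain the factor $O(\sqrt m)$ with $2m$ points; see also Chkifa et al. (2026). Smaller errors are known under conditions on the basis, such as a small Christoffel function (Pozharska and Ullrich, 2022) or Lebesgue constant (Maran and Szepesvári, 2026). We place no such condition on the features. Instead, we use the fact that the target lies in a known Hilbert ball.

**Sampling widths.** Following Neumayer et al. (2026), Neumayer and Ullrich (2026) proved a sharp comparison between sampling widths and linear widths in the uniform norm. Their method is exact kernel interpolation of noise-free values at kernel D-optimal points, so its range is an $n$-dimensional space determined by the samples. Our estimator must stay in a prescribed $m$-dimensional space, and our samples are noisy. Theorem 4.3 implies a width comparison of their kind, and we claim no novelty for that consequence.

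**Design of experiments.** Designs that balance bias and variance go back to Box and Draper (1959). Our criterion multiplies a determinant by a power of a lack-of-fit term, as do the DT-optimal designs of Atkinson (2008), which build on Atkinson and Fedorov (1975). The link between maximal lack of fit and uniform approximation underlies the algorithm of Lawson (1961). Averaging over exchanges is a known way to analyze D-optimal designs (Madan et al., 2019). Our contribution is the particular criterion and the sharp finite-sample bound that it gives on bias and variance together.

**Kernel-based optimization.** Takemori and Sato (2021) run phased elimination on a fixed Nyström basis and obtain regret $\tilde O(\sqrt{Nm}+N\sqrt m\,\epsilon)$. We remove the factor $\sqrt m$ from the second term. Our batch schedule follows Li and Scarlett (2022), and we repeat queries to save computation, as Calandriello et al. (2022) do.

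## 2 Kernel-Based Models with Fixed Inducing Points

### 2.1 Kernel-Based Regression

Let $k$ be a continuous positive semidefinite kernel on a compact, possibly finite, set $\mathcal X\subset\mathbb R^d$. Write $\mathcal H_k$ for its reproducing kernel Hilbert space, $k_x=k(\cdot,x)$, and $k_{\max}=\max_xk(x,x)$. Unmarked norms are RKHS norms for functions and Euclidean norms for vectors.

A *design* is a list $X=(x_1,\dots,x_n)$, with repetitions allowed. Its kernel matrix is $K_X$, and the observation vector $Y$ has entries $f(x_i)+\xi_i$. For a regularization parameter $\tau>0$, the exact posterior variance is

$$\sigma_X^2(x)=\min_{v\in\mathbb R^n}\Big\|k_x-\sum_iv_ik_{x_i}\Big\|^2+\tau^2\|v\|^2.\tag{1}$$

### 2.2 Sparse Approximation

Fix a set $Z$ of $m$ inducing points with $K_Z$ invertible. Let $\psi_x$ be the orthogonal projection of $k_x$ onto $\mathcal H_\kappa=\operatorname{span}\{k_z:z\in Z\}$. Define

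$$\kappa(x,x')=\langle\psi_x,\psi_{x'}\rangle,\qquad b_x=k_x-\psi_x,\qquad p(x)=\|b_x\|.$$

Thus $p(x)$ is the largest error at $x$ of interpolation at $Z$, over the unit ball of $\mathcal H_k$. Let $Q_X$ be the kernel matrix of $\kappa$. Then $\Delta_X=K_X-Q_X$ is the Gram matrix of the $b_{x_i}$, and $\lambda_{\max}$ is its largest eigenvalue.

The sparse regressor $\bar\mu_X$ minimizes $\sum_i(Y_i-g(x_i))^2+\tau^2\|g\|^2$ over $g\in\mathcal H_\kappa$. With $\kappa_X(x)=(\kappa(x_i,x))_i$, it is given by

$$\bar\mu_X(x)=V_X(x)^\top Y,\qquad V_X(x)=(Q_X+\tau^2I)^{-1}\kappa_X(x).$$

The approximate posterior variance is $\bar\sigma_X^2=s_X^2+p^2$, where

$$s_X^2(x)=\kappa(x,x)-\kappa_X(x)^\top V_X(x)=\tau^2\psi_x^\top A_X^{-1}\psi_x,\qquad A_X=\tau^2I+\sum_i\psi_{x_i}\psi_{x_i}^\top .$$

Appending points to $X$ cannot increase $s_X$.

**Other notations.** Throughout, $S\subseteq\mathcal X$ is a nonempty compact set on which we both sample and predict. It need not contain $Z$. We write $\epsilon_S=\max_Sp$, $\epsilon=\epsilon_{\mathcal X}$, and $f_X=(f(x_i))_i$. The maximal information gain is $\gamma_k(n)=\max_{X\in\mathcal X^n}\frac12\log\det(I+K_X/\tau^2)$. Its analogue for $\kappa$ satisfies

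$$\gamma_\kappa(n)\le\min\Big\{\gamma_k(n),\ \frac m2\log\Big(1+\frac{nk_{\max}}{\tau^2}\Big)\Big\}.\tag{2}$$

## 3 Confidence Intervals without a Spectral Condition

### 3.1 Worst-Case Error of the Sparse Regressor

The variance $\bar\sigma_X^2$ accounts for the residual $b_x$ at the test point. It omits the residuals at the data points, which the regressor carries over to $x$. To include them, define

$$r_X(x)=b_x-\sum_iV_{X,i}(x)\,b_{x_i},\qquad \omega_X^2(x)=s_X^2(x)+\|r_X(x)\|^2 .$$

**Assumption 3.1.** The target satisfies $\|f\|\le C_k$, and the noise terms $\xi_i$ are independent and $R$-sub-Gaussian.

**Proposition 3.2.** *For every design $X$ and every $x$,*

$$\omega_X^2(x)=\sup_{\|g\|\le1}\big(g(x)-V_X(x)^\top g_X\big)^2+\tau^2\|V_X(x)\|^2 .$$

*If Assumption 3.1 holds and $X,Z$ are independent of the noise, then for each fixed $x$, with probability at least $1-\delta$,*

$$|f(x)-\bar\mu_X(x)|\le\beta(\delta)\,\omega_X(x),\qquad\beta(\delta)=C_k+\frac R\tau\sqrt{2\log(2/\delta)} .$$

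This is a standard calculation for linear estimators. It shows that $\omega_X^2$ is the worst-case mean squared error over the unit ball when the noise has variance $\tau^2$. By (1), $\omega_X\ge\sigma_X$.

### 3.2 A Potential Inequality

Unlike a posterior variance, $\omega_X$ can increase as data are added. We control it through the two quantities

$$\Lambda(X)=\det(I+Q_X/\tau^2),\qquad L(X)=\operatorname{tr}\big[(Q_X+\tau^2I)^{-1}\Delta_X\big].$$

For the empty design, $\Lambda=1$ and $L=0$. In general,

$$0\le L(X)\le\tau^{-2}\sum_ip^2(x_i).\tag{3}$$

The next lemma is a vector-valued form of the recursive residual identity for ridge regression (Zhdanov and Kalnishkan, 2013).

**Lemma 3.3.** *Let $X^+=(X,x)$ and $w=\tau^2/(\tau^2+s_X^2(x))$. Then*

$$\Lambda(X)=w\,\Lambda(X^+),\qquad 1+L(X^+)-L(X)=w\big(1+\omega_X^2(x)/\tau^2\big).$$

**Theorem 3.4.** *For any inducing points and any sequence $x_1,\dots,x_n$, with $X_j=(x_1,\dots,x_j)$,*

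$$\sum_{j=1}^n\log\Big(1+\frac{\omega_{X_{j-1}}^2(x_j)}{\tau^2}\Big)\le2\gamma_\kappa(n)+\frac1{\tau^2}\sum_{j=1}^np^2(x_j).$$

When $p=0$, this is the information gain inequality of Srinivas et al. (2010). The approximation adds one term, with no factor depending on $m$ or $\lambda_{\max}$. The proofs for this section are in Appendix A.

## 4 Sparse Regression with Fixed Inducing Points

### 4.1 Dataset

Let $D$ be any bound on the effective dimension of the sparse model, in the sense that

$$\operatorname{tr}\big[Q_X(Q_X+\tau^2I)^{-1}\big]\le D\quad\text{for all }X\in S^{n+1}.$$

The choice $D=m$ is always valid. For $n\ge D+1$ and $X\in S^n$, define

$$\Phi(X)=\Lambda(X)\,\big(n-D+L(X)\big)^{n-D}.$$

We call $X$ *exchange-optimal* if replacing one of its points by a point of $S$ cannot increase $\Phi$. Such designs exist, because $\Phi$ attains its maximum on $S^n$. They do not depend on the observations.

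The first factor of $\Phi$ rewards information about the sparse model. The second rewards designs on which the sparse model fits the residuals poorly. Its purpose is to stop the regressor from mistaking a residual for an element of $\mathcal H_\kappa$ and extrapolating it.

### 4.2 Uniform Error Bound

**Theorem 4.1.** *Let $Z$ be arbitrary and $n\ge D+1$. Every exchange-optimal design $X\in S^n$ satisfies*

$$\max_{x\in S}\omega_X^2(x)\le\Big(\frac{n+1}{n+1-D}\Big)^2\epsilon_S^2+\frac{D}{n+1-D}\,\tau^2 .$$

**Proposition 4.2.** *For all $n>m\ge1$ and $\delta\in(0,1)$, there are a kernel, a set of $m$ inducing points, and a set $S$ with $\epsilon_S>0$ such that, for every $\tau>0$ and every $X\in S^n$,*

$$\max_{x\in S}\omega_X(x)\ge(1-\delta)\frac{n+1}{n+1-m}\,\epsilon_S .$$

Letting $\tau\to0$ shows that the first constant in Theorem 4.1, with $D=m$, cannot be reduced. Both proofs are in Appendix B.

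Suppose that $S$ is finite, $n\ge2m$, and Assumption 3.1 holds. Then Proposition 3.2 and a union bound give, with probability at least $1-\delta$,

$$\max_S|f-\bar\mu_X|\le\beta(\delta/|S|)\sqrt{4\epsilon_S^2+2\tau^2m/n}.$$

For the Matérn kernel of smoothness $\nu$ on $[0,1]^d$, a regular grid has $\epsilon=O(m^{-\nu/d})$ (Wu and Schaback, 1993). A single grid with $m\asymp n^{d/(2\nu+d)}$ therefore gives $\max_S\omega_X=O(n^{-\nu/(2\nu+d)})$ for every $S$.

### 4.3 Extension to Arbitrary Features

The proof of Theorem 4.1 does not require the features to come from the kernel. This gives a version of the Kiefer–Wolfowitz bound for misspecified models.

**Theorem 4.3.** *Let $\mathcal V$ be an $m$-dimensional space of continuous functions on $S$. Suppose that some linear map $P:\mathcal H_k\to\mathcal V$ satisfies $\max_S|f-Pf|\le\epsilon_{\mathcal V}\|f\|$ for all $f$. Let the noise terms be centered and uncorrelated, with variance $\tau^2\ge0$. For every $n>m$, there is a design in $S^n$ on which the unweighted least squares fit $\hat f\in\mathcal V$ is unique and*

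$$\max_{x\in S}\ \sup_{\|f\|\le1}\mathbb E\big(f(x)-\hat f(x)\big)^2\le\Big(\frac{n+1}{n+1-m}\Big)^2\epsilon_{\mathcal V}^2+\frac m{n+1-m}\,\tau^2 .$$

If $P$ is the best linear map into $\mathcal V$, this bound is nearly optimal in every instance. Noise-free least squares is itself a linear map into $\mathcal V$, and the variance averages to $\tau^2m/n$ over the design points. Hence no design does better than $\max\{\epsilon_{\mathcal V}^2,\tau^2m/n\}$. The bound is within a factor $2+O(m/n)$ of this value when $n\ge2m$.

We can also compare the sparse model with the exact one. Define

$$\sigma_*(n)=\min_{X\in\mathcal X^n}\max_x\sigma_X(x),\qquad d_m=\inf_{U\subseteq\mathcal H_k,\ \dim U\le m}\ \max_x\operatorname{dist}(k_x,U).$$

These are the error of the exact model on its best design and the linear width of the unit ball in the uniform norm.

**Corollary 4.4.** *Let $m\ge2$ and $n\ge2m$. For every set of at most $m$ inducing points, some $X\in\mathcal X^n$ has $\max_x\omega_X^2(x)\le4\epsilon^2+4\sigma_*^2(n)$. Moreover,*

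$$\max\{d_m^2,\sigma_*^2(n)\}\le\inf_{|Z|\le m,\ X\in\mathcal X^n}\ \max_x\omega_X^2(x)\le16\,d_{\lfloor m/2\rfloor}^2+4\sigma_*^2(n).$$

Both results are proved in Appendix C.

### 4.4 A Sequential Design

At the cost of a logarithmic factor, a good design can be built greedily. Given a target accuracy $\eta>0$, set $\rho=\lceil\tau^2/\eta^2\rceil$ and start from the empty design. While $\max_S\omega_X>\eta$, append $\rho$ copies of a maximizer of $\omega_X$ over $S$. We call this procedure *error reduction*.

**Theorem 4.5.** *Let $2\epsilon_S\le\eta\le\tau$. If error reduction has made $J$ steps, then $J\le5\gamma_\kappa(J\rho)$. Consequently it stops, and its output has $\max_S\omega_X\le\eta$ and size $n\le10\tau^2\gamma_\kappa(n)/\eta^2$. For finite $S$, the first $J$ steps take $O\big((|S|+m+J)(m+J)^2\big)$ arithmetic operations and kernel evaluations.*

The proof is in Appendix D.

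### 4.5 Failure of Uncertainty Reduction

*Uncertainty reduction* on $S$ chooses $x_j\in\arg\max_S\bar\sigma_{X_{j-1}}$, with ties broken arbitrarily. When $Z$ is fixed, the term $p^2$ in $\bar\sigma^2$ never decreases, so it keeps attracting samples to the same places. We measure the effect by the worst-case bias

$$\mathcal B(S)=\sup_{\|f\|\le1}\max_{x\in S}\big|f(x)-V_{X_n}(x)^\top f_{X_n}\big|.$$

This is a lower bound on both $\max_S\omega_{X_n}$ and the worst-case expected uniform error.

**Theorem 4.6.** *Let $k(x,x')=e^{-|x-x'|}$ on $[0,1]$, $\tau=1$, $m\ge3$ and $n\ge2$. There are absolute constants $c,C>0$ for which the following hold.*

*(a) If $Z$ is the equispaced grid containing $0$ and $1$, and $n\ge Cm^2\log^2n$, then*

$$\mathcal B([0,1])\ge c\min\Big\{1,\Big(\frac n{m^5\log^2n}\Big)^{1/6}\Big\}.$$

*(b) For the same grid and $Cm\le n\le m^2$, some set $S$ of $O(\log n)$ points has*

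$$\mathcal B(S)\ge\frac cm\sqrt{\frac n{\log n}}.$$

*(c) For every set of $m$ inducing points and every $n\ge Cm$, some set $S$ of at most three points has*

$$\mathcal B(S)\ge c\min\{1,\ n^{1/4}m^{-3/4}\}.$$

The grid has $\epsilon\asymp m^{-1/2}$. By part (a), enough data drive the error up to a constant, however fine the grid is. The full amplification from $\epsilon$ to $\sqrt m\,\epsilon$ therefore occurs for a standard kernel on the whole interval.

At $m\asymp\sqrt n$, Theorem 4.1 gives error $O(n^{-1/4})$ on every $S$, whereas part (b) gives $\Omega(1/\sqrt{\log n})$ on some $S$. By part (c), no placement of $o(n^{2/3})$ inducing points lets uncertainty reduction reach $O(n^{-1/4})$ on all subsets. The proof is in Appendix E.

## 5 Kernel-Based Optimization with Fixed Inducing Points

An algorithm now selects $x_1,\dots,x_N$ sequentially and observes noisy values of $f$. Its regret is $\mathcal R(N)=\sum_{t=1}^N(\max_{\mathcal X}f-f(x_t))$. We first take $\mathcal X$ to be finite.

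### 5.1 Algorithm

Let $N\ge4$, and let $\Gamma$ be a known number with $\max\{1,\gamma_\kappa(N)\}\le\Gamma\le N$. Set

$$B=\lceil\log_2\log_2N\rceil,\qquad\beta=\beta\Big(\frac\delta{B|\mathcal X|}\Big),\qquad a_i=\tau\Big(\frac\Gamma N\Big)^{(1-2^{-i})/2},\qquad\eta_i=\max\{a_i,2\epsilon\}.$$

Start with $\mathcal X_1=\mathcal X$. Each batch $i=1,\dots,B$ has three steps.

1. Run error reduction on $\mathcal X_i$ with accuracy $\eta_i$, and query the selected points.
2. Fit the sparse regressor $\bar\mu_i$ to the observations of this batch.
3. Set $\mathcal X_{i+1}=\{x\in\mathcal X_i:\bar\mu_i(x)\ge\max_{\mathcal X_i}\bar\mu_i-2\beta\eta_i\}$.

After batch $B$, play any remaining point. Stop as soon as $N$ queries have been made. The same $Z$ is used throughout.

**Theorem 5.1.** *Under Assumption 3.1, for any inducing points with $2\epsilon\le\tau$, with probability at least $1-\delta$,*

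$$\mathcal R(N)\le\big(24C_k\sqrt{k_{\max}}+48B\beta\tau\big)\sqrt{N\Gamma}+8\beta N\epsilon .$$

*The total running time is $\tilde O(N+|\mathcal X|m^2)$.*

**Corollary 5.2.** *Let $3\gamma_k(N)\le m\le N/8$. Choose $m$ inducing points one at a time, each maximizing the current function $p$, and stop early if $p\equiv0$. Then the algorithm with $\Gamma=m$ has $\mathcal R(N)=\tilde O\big(\sqrt{Nm\log(|\mathcal X|/\delta)}\big)$ with probability at least $1-\delta$.*

The proofs are in Appendix F. Each batch has few distinct points, so an exact model could also be fitted to it cheaply. The content of Theorem 5.1 is that every estimate can be kept in one prescribed space.

### 5.2 Extension to Continuous Domains

Suppose that $x\mapsto k_x$ is Hölder continuous on $[0,1]^d$, as it is for all Matérn and squared exponential kernels. A grid of size polynomial in $N$ then contains a point whose value is within $C_k/N$ of the maximum. Running the algorithm on this grid, together with $Z$, adds at most $C_k$ to the regret and turns $\log|\mathcal X|$ into $O(\log N)$. The running time scales with the size of the grid.

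**Remark 5.3.** For Matérn kernels, $m\asymp N^{d/(2\nu+d)}$ fixed inducing points give regret $\tilde O(N^{(\nu+d)/(2\nu+d)})$. This matches the lower bound of Scarlett et al. (2017) up to logarithmic factors. The fixed-basis algorithm of Takemori and Sato (2021) uses $O(N^{d/(2\nu)})$ points and has the larger bound $\tilde O(N^{1/2+d/(4\nu)})$.

## 6 Conclusion

When the learner chooses the observation points, the inducing points need not approximate the kernel matrix in spectral norm. A small interpolation error suffices, and the optimal constant in front of that error tends to one as the sample grows. The design must account for the residual kernel beyond its diagonal, which the approximate posterior variance does not do. Our upper bounds do not apply to passively collected data, and our lower bounds for uncertainty reduction concern regression error rather than regret.

## A Proofs for Section 3 (Worst-Case Error and Potential Inequality)

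**Proof of Proposition 3.2.** Write $V=V_X(x)$. By the reproducing property and orthogonality, the supremum equals

$$\Big\|k_x-\sum_iV_ik_{x_i}\Big\|^2=\Big\|\psi_x-\sum_iV_i\psi_{x_i}\Big\|^2+\|r_X(x)\|^2 .$$

Adding $\tau^2\|V\|^2$ to the first term on the right gives

$$\kappa(x,x)-2V^\top\kappa_X(x)+V^\top(Q_X+\tau^2I)V=s_X^2(x),$$

which proves the identity. It follows that the bias is at most $C_k\omega_X(x)$. The noise term $\sum_iV_i\xi_i$ is sub-Gaussian with parameter $R\|V\|\le R\omega_X(x)/\tau$, and the Chernoff bound completes the proof. ∎

**Proof of Lemma 3.3.** The Schur complement of $Q_X+\tau^2I$ in $Q_{X^+}+\tau^2I$ is $\tau^2+s_X^2(x)$. This gives the first identity. With $v=(-V_X(x),1)$, block inversion gives

$$W:=\tau^2(Q_{X^+}+\tau^2I)^{-1}=\begin{pmatrix}\tau^2(Q_X+\tau^2I)^{-1}&0\\0&0\end{pmatrix}+w\,vv^\top .$$

Therefore

$$L(X^+)-L(X)=\frac w{\tau^2}\,v^\top\Delta_{X^+}v=\frac w{\tau^2}\|r_X(x)\|^2 .$$

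Adding $1=w(1+s_X^2(x)/\tau^2)$ gives the second identity. ∎

The last column of $W$ is $wv$. For later use, we record the consequences

$$w=W_{n+1,n+1},\qquad L(X^+)-L(X)=\frac{(W\Delta_{X^+}W)_{n+1,n+1}}{\tau^2w}.\tag{4}$$

**Proof of Theorem 3.4.** By Lemma 3.3 and $\log(1+u)\le u$, the $j$-th summand is at most

$$\log\Lambda(X_j)-\log\Lambda(X_{j-1})+L(X_j)-L(X_{j-1}).$$

The sum telescopes to $\log\Lambda(X_n)+L(X_n)$. Now apply (3) and the definition of $\gamma_\kappa$. ∎

## B Proofs of Theorem 4.1 and Proposition 4.2 (Sharp Error Bound)

### B.1 Upper Bound

Put $q=n-D\ge1$. Fix $x\in S$, let $X^+=(X,x)$, and let $X^{-i}$ be $X^+$ with its $i$-th point removed. Thus $X^{-(n+1)}=X$. With $W$ as in Appendix A, define

$$w_i=W_{ii},\qquad t_i=1+L(X^+)-L(X^{-i}),\qquad T=q+1+L(X^+),\qquad\theta_i=t_i/T .$$

Since $\Lambda$ and $L$ do not depend on the order of the points, Lemma 3.3 and (4) apply to every index $i$. In particular $t_i\ge1$. Also $T-t_i=q+L(X^{-i})>0$, so $\theta_i\in(0,1)$ and

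$$\Phi(X^{-i})=\Lambda(X^+)\,T^q\,w_i(1-\theta_i)^q .\tag{5}$$

**Step 1: a weighted average of the $\theta_i$.** By the definition of $D$,

$$\sum_iw_i=\operatorname{tr}W\ge n+1-D=q+1 .$$

Since $W^2\preceq W$ and $\Delta_{X^+}\succeq0$, identity (4) gives

$$\sum_iw_it_i=\operatorname{tr}W+\tau^{-2}\operatorname{tr}(W^2\Delta_{X^+})\le\operatorname{tr}W+L(X^+).$$

Hence

$$\frac{\sum_iw_i\theta_i}{\sum_iw_i}\le\frac1T\Big(1+\frac{L(X^+)}{q+1}\Big)=\frac1{q+1}.$$

**Step 2: exchange optimality.** The function $\theta\mapsto(1-\theta)^q$ is convex and decreasing on $[0,1]$. Jensen's inequality and Step 1 give

$$\sum_iw_i(1-\theta_i)^q\ge(q+1)\Big(\frac q{q+1}\Big)^q .$$

Each $X^{-i}$ differs from $X$ by at most one exchange. By (5), the term with $i=n+1$ is therefore the largest of these $n+1$ terms. Writing $w=w_{n+1}$ and $\theta=\theta_{n+1}$, we obtain

$$w(1-\theta)^q\ge\frac{q+1}{n+1}\Big(\frac q{q+1}\Big)^q .\tag{6}$$

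**Step 3: conclusion.** The function $\theta(1-\theta)^q$ is maximized on $[0,1]$ at $1/(q+1)$, so

$$\theta(1-\theta)^q\le\frac1{q+1}\Big(\frac q{q+1}\Big)^q .$$

Dividing by (6) gives $\theta/w\le(n+1)/(q+1)^2$. By Lemma 3.3 and (3),

$$1+\frac{\omega_X^2(x)}{\tau^2}=\frac{T\theta}w\le\frac{n+1}{(q+1)^2}\Big(q+1+\frac{(n+1)\epsilon_S^2}{\tau^2}\Big).$$

Substituting $q+1=n+1-D$ proves Theorem 4.1. ∎

### B.2 Lower Bound

By the Schur–Horn theorem, there is an orthogonal projection $H$ of rank $m$ on $\mathbb R^{n+1}$ with all diagonal entries equal to $m/(n+1)$. Use the linear kernel. Let $Z$ be an orthonormal basis of the range of $H$, and let $S$ consist of the columns of $\sqrt M\,H+I-H$, where $M>0$. Then

$$K_S=MH+I-H,\qquad\epsilon_S^2=\frac{n+1-m}{n+1}.$$

Every design in $S^n$ omits some $x\in S$. By Proposition 3.2, $\omega_X^2(x)$ is at least the squared distance from $x$ to the span of the other points of $S$. That squared distance is

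$$\frac1{(K_S^{-1})_{xx}}=\Big(\frac m{M(n+1)}+\epsilon_S^2\Big)^{-1}.$$

As $M\to\infty$, it tends to $\epsilon_S^{-2}=\big(\frac{n+1}{n+1-m}\big)^2\epsilon_S^2$. ∎

## C Proofs of Theorem 4.3 and Corollary 4.4 (Arbitrary Features and Optimal Accuracy)

**Proof of Theorem 4.3.** Lemma 3.3 and Appendix B.1 use only two facts: $\kappa$ is a positive semidefinite kernel of rank at most $m$, and $\Delta_X$ is the Gram matrix of vectors $b_{x_i}$ of bounded norm. They therefore apply to any such pair, with $\omega^2$ defined as $s^2+\|r\|^2$.

Let $b_x\in\mathcal H_k$ represent the functional $f\mapsto f(x)-Pf(x)$, so that $\|b_x\|\le\epsilon_{\mathcal V}$. The map $P$ is bounded and $\mathcal V$ is finite-dimensional, so $b_x$ is continuous in $x$. Let $\varphi:S\to\mathbb R^m$ list a basis of $\mathcal V$. For $j\ge1$, set

$$\tau_j=\tau+1/j,\qquad\kappa_j(x,x')=j\tau_j^2\,\varphi(x)^\top\varphi(x').$$

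Take an exchange-optimal design for these data with $D=m$, and let $F_j$ be its $n\times m$ feature matrix. With $G_j=(F_j^\top F_j+I/j)^{-1}$, we have

$$V(x)=F_jG_j\varphi(x),\qquad s^2(x)=\tau_j^2\,\varphi(x)^\top G_j\varphi(x).$$

By (6), $1+\varphi(x)^\top G_j\varphi(x)=1/w\le e(n+1)$ for all $x\in S$. The vectors $\varphi(x)$ span $\mathbb R^m$, so the positive definite matrices $G_j$ are uniformly bounded.

Along a subsequence, the designs therefore converge to a design whose feature matrix $F$ has full column rank. The weights converge to the least squares weights $V(x)=F(F^\top F)^{-1}\varphi(x)$, and $s^2(x)$ converges to the variance $\tau^2\|V(x)\|^2$.

Least squares reproduces $Pf$, so its bias is

$$f(x)-V(x)^\top f_X=\Big\langle f,\ b_x-\sum_iV_i(x)b_{x_i}\Big\rangle.$$

Thus $\omega^2(x)$ converges to the worst-case mean squared error of $\hat f(x)$. The bound of Theorem 4.1 passes to the limit. ∎

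**Proof of Corollary 4.4.** Let $X'$ attain $\sigma_*(n)$. Take any $X\in\mathcal X^{n+1}$ and put $X''=(X,X')$. By $Q_X\preceq K_X$ and eigenvalue interlacing,

$$\operatorname{tr}\big[Q_X(Q_X+\tau^2I)^{-1}\big]\le\operatorname{tr}\big[K_{X''}(K_{X''}+\tau^2I)^{-1}\big]=\frac1{\tau^2}\sum_{x\in X''}\sigma_{X''}^2(x)\le\frac{(2n+1)\sigma_*^2(n)}{\tau^2}.$$

Apply Theorem 4.1 with $D$ equal to the smaller of this bound and $m$. Since $n+1-D\ge n/2+1$, the two terms of the theorem are at most $4\epsilon^2$ and $4\sigma_*^2(n)$.

Next, let $U\subseteq\mathcal H_k$ have dimension at most $\lfloor m/2\rfloor$. Apply Theorem 4.3 with $\mathcal V=U$, with $P$ the orthogonal projection, and with $m$ noise-free samples. It gives points $z_1,\dots,z_m$ and weights such that, for all $x$,

$$\Big\|k_x-\sum_iV_i(x)k_{z_i}\Big\|\le2\max_{x'}\operatorname{dist}(k_{x'},U).$$

Use these as inducing points, discarding linearly dependent ones. Then $\epsilon$ is at most the right-hand side. Taking the infimum over $U$ proves the upper bound.

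For the lower bound, recall that $\omega_X\ge\sigma_X$. In addition, $V_X(x)$ is linear in $\psi_x$, so the functions $\sum_iV_{X,i}(x)k_{x_i}$ lie in one subspace of dimension at most $m$. Proposition 3.2 then gives $\max_x\omega_X(x)\ge d_m$. ∎

## D Proof of Theorem 4.5 (Sequential Design)

Repeating each point $\rho$ times gives the same $\omega$ and $\Lambda$ as listing it once and replacing $\tau^2$ by $\tau^2/\rho$. Put $u=\rho\eta^2/\tau^2\in[1,2]$. Each selected point has $\omega>\eta$ and $p\le\eta/2$, so Theorem 3.4 with parameter $\tau^2/\rho$, in the form given in its proof, yields

$$J\log(1+u)\le2\gamma_\kappa(J\rho)+Ju/4 .$$

On $[1,2]$ we have $\log(1+u)-u/4\ge\log2-1/4>2/5$. Hence $J\le5\gamma_\kappa(J\rho)$. By (2), the right-hand side grows only logarithmically in $J$, so the procedure stops. The bound on $n=J\rho$ follows from $\rho\le2\tau^2/\eta^2$.

For the running time, we work with the unrepeated list. Computing coordinates for all $\psi_x$ takes $O(m^3+|S|m^2)$ operations. We maintain $A^{-1}$ and the values $s^2(x)$ and $\|r(x)\|^2$ on $S$. When $x'$ is appended, the Sherman–Morrison formula updates $A^{-1}$ and $s^2$, and it gives

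$$r_{\rm new}(x)=r(x)-\frac{\psi_x^\top A^{-1}\psi_{x'}}{1+\psi_{x'}^\top A^{-1}\psi_{x'}}\,r(x').$$

It remains to compute $\langle r(x),r(x')\rangle$ for all $x$. The function $g=r(x')$ is orthogonal to $\mathcal H_\kappa$, so

$$\langle r(x),g\rangle=g(x)-\psi_x^\top A^{-1}\sum_i\psi_{x_i}g(x_i).$$

Moreover, $g$ is a combination of at most $J$ functions $b_{x_i}$, whose values on $S$ we store. Each step therefore costs $O((|S|+m+J)(m+J))$. ∎

## E Proof of Theorem 4.6 (Lower Bounds for Uncertainty Reduction)

In this appendix, $c$ and $C$ are absolute constants that may change from line to line. We write $s_j=s_{X_j}$, and $\hat f=V_{X_n}^\top f_{X_n}$ for the fit to noise-free data.

### E.1 Auxiliary Facts

The exponential kernel on $[0,1]$ has the norm

$$\|f\|^2=\tfrac12\Big(f(0)^2+f(1)^2+\int_0^1(f^2+f'^2)\Big).$$

A *cell* is an interval $[z,z+h]$ between consecutive inducing points. A function $g\in\mathcal H_\kappa$ can take arbitrary values on $Z$. On a cell, the Markov property of the kernel gives

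$$g(z+t)=\frac{g(z)\sinh(h-t)+g(z+h)\sinh t}{\sinh h},\qquad p^2(z+t)=\frac{2\sinh t\,\sinh(h-t)}{\sinh h}.\tag{7}$$

We use the bounds $t\le\sinh t\le1.2\,t$ for $t\in[0,1]$.

**Lemma E.1.** *For $g\in\mathcal H_\kappa$, let $\mathcal E(g)=\sum_j(f(x_j)-g(x_j))^2+\|g\|^2$. Then $|\hat f(x)-g(x)|\le s_n(x)\sqrt{\mathcal E(g)}$ for all $x$.*

*Proof.* The function $\hat f$ minimizes the quadratic $\mathcal E$. With $u=\hat f-g$, it follows that $\langle u,A_{X_n}u\rangle=\mathcal E(g)-\mathcal E(\hat f)\le\mathcal E(g)$. Apply the Cauchy–Schwarz inequality to $u(x)=\langle u,\psi_x\rangle$. ∎

**Lemma E.2.** *Let $S=S_0\cup\{z\}$, where $z\in Z$ and $S_0$ is finite. Suppose that $p^2$ is constant on $S_0$ and at least $h/4$ there, and that $n\ge8/h$. Then uncertainty reduction selects $z$ at most $4/h$ times, and $s_n^2\le2|S_0|/n$ on $S_0$.*

*Proof.* Since $\kappa(x,x)\le1$, a point has $s^2\le1/l$ just before its $l$-th selection. As $p(z)=0$, selecting $z$ requires $s^2(z)\ge h/4$. Thus $z$ is selected at most $4/h\le n/2$ times.

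Some point of $S_0$ is then selected at least $n/(2|S_0|)$ times. Just before its last selection, it maximizes $s^2$ over $S_0$ and has $s^2\le2|S_0|/n$. Later steps cannot increase $s$. ∎

### E.2 Part (a)

Here $h=1/(m-1)$. Let $G=2m\log(1+n)$. Since $s^2\le2\log(1+s^2)$ for $s\le1$, Lemma 3.3 and (2) give $\sum_js_{j-1}^2(x_j)\le G$.

Let $t_j$ be the distance from $x_j$ to the midpoint of its cell. By (7), $p=\epsilon$ at every midpoint, and

$$\epsilon^2-p^2(x_j)=\frac{2\sinh^2t_j}{\sinh h}\ge\frac{t_j^2}h .$$

For any midpoint $v$, the selection rule gives $p^2(x_j)+s_{j-1}^2(x_j)\ge\epsilon^2+s_n^2(v)$. Summing over $j$ yields

$$\sum_jt_j^2\le hG,\qquad s_n^2(v)\le G/n .\tag{8}$$

Fix an integer $1\le\ell\le(m-1)/2$. There are at least $1/(4\ell h)$ windows of $2\ell$ consecutive cells with disjoint interiors. By (8), the samples in the interior of one such window satisfy $\sum t_j^2\le4\ell h^2G$. Label its grid points $z_0,\dots,z_{2\ell}$, and let $v_i$ be the midpoint of $[z_{i-1},z_i]$.

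Define $g\in\mathcal H_\kappa$ by $g(z_i)=(-1)^i\min\{i,2\ell-i\}$, with value zero at all other grid points. By (7), every $u\in\mathcal H_\kappa$ satisfies

$$u(z_{i-1})+u(z_i)=2\cosh(h/2)\,u(v_i).\tag{9}$$

In particular $|g(v_i)|\le1/2$. Let $f$ be the piecewise linear function that vanishes on $Z$ and equals $g$ at all midpoints. Then $\|f\|^2\le C\ell/h$ and $\|g\|^2\le C\ell^3/h$.

The difference $f-g$ is $(C\ell/h)$-Lipschitz. It vanishes at the midpoints and outside the interior of the window. Since $G\ge1/h$,

$$\mathcal E(g)\le C(\ell/h)^2\,\ell h^2G+C\ell^3/h\le C\ell^3G .$$

By Lemma E.1 and (8), we have $|\hat f(v_i)-g(v_i)|\le1/5$ whenever $\ell^3\le c_0n/G^2$, for a small absolute constant $c_0$. For $1\le i\le\ell$, we have $g(z_{i-1})+g(z_i)=(-1)^i$, so (9) gives

$$(-1)^i\big(\hat f(z_{i-1})+\hat f(z_i)\big)\ge1-\tfrac25\cosh\tfrac12\ge\tfrac12 .$$

These inequalities telescope to $(-1)^\ell\hat f(z_\ell)-\hat f(z_0)\ge\ell/2$. As $f$ vanishes on $Z$,

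$$\mathcal B([0,1])\ge\frac\ell{4\|f\|}\ge c\sqrt{\ell h}.$$

Take $\ell=\lfloor\min\{(m-1)/2,\ (c_0n/G^2)^{1/3}\}\rfloor$, which is at least $1$ by the assumption on $n$. ∎

### E.3 Part (b)

Again $h=1/(m-1)$. Let $z_i=ih$ and $\zeta=\sinh(2h/3)/\sinh(h/3)\in[2,3]$. Let $\ell$ be the largest integer with $\ell\zeta^{2\ell-2}\le c_1nh$, where $c_1\le1/4$ is a small absolute constant, and put $H=\zeta^{\ell-1}$. The assumptions on $n$ give $1\le\ell\le m-1$ and $\ell=O(\log n)$. By maximality, $H^2\ge c\,nh/\log n$.

Set $v_0=2h/3$ and $v_i=z_{i-1}+h/3$ for $1\le i\le\ell$. Let $S_0=\{v_0,\dots,v_\ell\}$ and $S=S_0\cup\{z_\ell\}$. By (7), Lemma E.2 applies. Also by (7), every $u\in\mathcal H_\kappa$ satisfies

$$u(z_0)+\zeta u(z_1)=\chi u(v_0),\qquad u(z_i)+\zeta u(z_{i-1})=\chi u(v_i)\quad(1\le i\le\ell),$$

where $\chi=\sinh h/\sinh(h/3)\le4$. The equations for $v_0$ and $v_1$ give $|u(z_1)|\le4\max_{S_0}|u|$. Iterating the remaining equations gives

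$$|u(z_\ell)|\le8H\max_{S_0}|u| .\tag{10}$$

Define $g\in\mathcal H_\kappa$ by $g(z_i)=(-\zeta)^{i-1}$ for $1\le i\le\ell$, with value zero at all other grid points. Then $g(v_i)=0$ for $i\ge2$, $|g(z_\ell)|=H$, and $\|g\|^2\le CH^2/h$. Let $f$ be the piecewise linear function supported on $[0,h]$ that interpolates $g$ at $v_0$ and $v_1$. Then $\|f\|^2\le C/h$, and $f=g$ on $S_0$.

The point $z_\ell$ is selected at most $4/h$ times, so $\mathcal E(g)\le CH^2/h$. Lemmas E.1 and E.2, together with (10), give

$$|\hat f(z_\ell)-g(z_\ell)|\le CH^2\sqrt{\ell/(nh)}\le H/2$$

when $c_1$ is small enough. Since $f(z_\ell)=0$,

$$\mathcal B(S)\ge\frac H{2\|f\|}\ge c\,h\sqrt{n/\log n}.\qquad∎$$

### E.4 Part (c)

Suppose first that every cell is shorter than $1/(3m)$. Then some interval $[v,v']\subset[0,1]$ of length $1/3$ lies entirely on one side of $Z$. On this interval, every element of $\mathcal H_\kappa$ is a multiple of a single exponential, so it does not change sign. The normalization of $k_v-k_{v'}$ takes the values $\pm\sqrt{(1-e^{-1/3})/2}$ at the endpoints. Hence $S=\{v,v'\}$ has $\mathcal B(S)\ge1/3$.

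Otherwise, take a cell $[z_-,z_+]$ of length $h\ge1/(3m)$, with midpoint $v$. Set $t=24\sqrt{h/n}$. The assumption on $n$ ensures that $t\le h/8$. Let $S_0=\{v-t,v+t\}$ and $S=S_0\cup\{z_+\}$. By (7), Lemma E.2 applies. Define

$$g=\frac{k_{z_+}-k_{z_-}}{1-e^{-h}},\qquad\alpha=\frac{\sinh t}{\sinh(h/2)}\le\frac{2t}h,\qquad f=\alpha\,\frac{k_{v+t}-k_{v-t}}{1-e^{-2t}} .$$

Then $f(v\pm t)=g(v\pm t)=\pm\alpha$, $g(z_+)=1$, and $0\le f(z_+)\le\alpha\le1/4$. Moreover, $\|g\|^2\le4/h$ and $\|f\|^2\le8t/h^2$.

It follows that $\mathcal E(g)\le8/h$. By Lemmas E.1 and E.2, the function $u=\hat f-g$ satisfies $\max_{S_0}|u|\le\sqrt{32/(nh)}$. On the cell, $u$ is a combination of $\cosh(\cdot-v)$ and $\sinh(\cdot-v)$. Therefore

$$|u(z_+)|\le\Big(\cosh\frac h2+\frac{\sinh(h/2)}{\sinh t}\Big)\max_{S_0}|u|\le\frac ht\sqrt{\frac{32}{nh}}<\frac14 .$$

Thus $\hat f(z_+)-f(z_+)\ge1/2$, and

$$\mathcal B(S)\ge\frac h{2\sqrt{8t}}\ge c\,n^{1/4}m^{-3/4}.\qquad∎$$

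## F Proofs of Theorem 5.1 and Corollary 5.2 (Regret Bounds)

**Proof of Theorem 5.1.** Conditionally on the earlier batches, the design of batch $i$ is fixed and independent of the noise in that batch. By Proposition 3.2 and a union bound, with probability at least $1-\delta$, every completed batch satisfies $|f-\bar\mu_i|\le\beta\eta_i$ on $\mathcal X_i$. On this event no maximizer of $f$ is eliminated, and every $x\in\mathcal X_{i+1}$ has

$$\max f-f(x)\le4\beta\eta_i\le4\beta a_i+8\beta\epsilon .\tag{11}$$

We have $2\epsilon\le\eta_i\le\tau$. By Theorem 4.5, batch $i$ completes at most $5\Gamma$ steps within the horizon. Allowing for one interrupted step, its length is

$$n_i\le(5\Gamma+1)\lceil\tau^2/\eta_i^2\rceil\le12\,\Gamma\,(N/\Gamma)^{1-2^{-i}}.$$

The first batch has $n_1\le12\sqrt{N\Gamma}$ rounds, each with regret at most $2C_k\sqrt{k_{\max}}$. For $i\ge2$, we have $n_ia_{i-1}\le12\tau\sqrt{N\Gamma}$. For the rounds after batch $B$, the inequality $N^{2^{-B}}\le2$ gives $Na_B\le\sqrt2\,\tau\sqrt{N\Gamma}$. Summing (11) over all rounds after the first batch yields

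$$\mathcal R(N)\le24C_k\sqrt{k_{\max}N\Gamma}+\big(48(B-1)+4\sqrt2\big)\beta\tau\sqrt{N\Gamma}+8\beta N\epsilon ,$$

which implies the stated bound.

By Theorem 4.5 and (2), each batch makes $\tilde O(m)$ steps, which cost $\tilde O(|\mathcal X|m^2)$ in total. Fitting and elimination cost no more than this, and averaging the repeated observations takes $O(N)$ operations. ∎

**Proof of Corollary 5.2.** If the selection stops early, then $\epsilon=0$. Otherwise, consider the design that repeats each inducing point $\rho=\lfloor N/m\rfloor$ times. By the greedy rule, the noise-free posterior variance of each inducing point given its predecessors is at least $\epsilon^2$. Noise can only increase this variance. The chain rule for determinants therefore gives

$$m\log(1+\rho\epsilon^2/\tau^2)\le\log\det(I+\rho K_Z/\tau^2)\le2\gamma_k(N)\le2m/3 .$$

Since $e^{2/3}<2$, we obtain $\epsilon^2\le\tau^2/\rho\le2\tau^2m/N\le\tau^2/4$. Theorem 5.1 thus applies with $\Gamma=m$, and $N\epsilon\le\tau\sqrt{2Nm}$. ∎
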